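# The Approximability of Semi-Supervised Max-Sum Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Max-sum clustering asks for a partition of $n$ points that maximizes the within-cluster similarity in excess of a null hypothesis. Queries to a good clustering are known to help when the optimal value is close to $n^2$. We determine how much they help in general. We give a polynomial-time algorithm that makes $q$ non-adaptive cluster-assignment queries and has approximation ratio $O((n/q)\log^4 n)$. The guarantee holds for every similarity function, null hypothesis and budget $1\le q\le n$. It assumes nothing about the optimal value or about the number and sizes of the clusters. The tradeoff is essentially optimal: under the randomized Exponential Time Hypothesis, $n^a$ queries do not give ratio $n^{1-a-\epsilon}$, even if they are adaptive. This lower bound already holds for the degree-based null hypothesis scaled by any constant greater than one.

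## KEYWORDS

semi-supervised clustering, max-sum clustering, query complexity, semidefinite programming, hardness of approximation

## 1 INTRODUCTION

Many clustering objectives are hard to optimize, even though an expert can often say where an individual point belongs. Semi-supervised clustering models the expert as an oracle and asks how many answers are needed to overcome the computational hardness.

Voevodski [21] studied this question for the *max-sum* objective. Each pair of points has a similarity $f$ and a null similarity $g$, and a clustering earns $f-g$ for every pair that it keeps together. He showed that about $\epsilon^{-3}$ queries give additive error $\epsilon n^2$. This is informative only when the optimal value $OPT$ is large. He left open the case of small $OPT$, which includes sparse similarity graphs. He also left open the case of an unknown number of clusters, some of which are small.

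For general instances there are two simple strategies. A maximum-weight matching needs no queries and has approximation ratio $O(n)$. Alternatively, we can query $q$ random points, cluster them as the oracle says, and leave the rest as singletons. Each pair then survives with probability about $(q/n)^2$, so the ratio is about $(n/q)^2$. With up to $\sqrt n$ queries, the second strategy is no better than the first.

To do better we must cluster points that were never queried. This is difficult because the value of a good cluster may be a small difference between large positive and negative sums, and a sampling error can exceed it. Moreover, points that each fit well with the queried points may fit badly with one another. We show that both difficulties can be overcome on every instance, and that the right ratio is essentially $n/q$.

### 1.1 Our Results

Our main result (Theorem 3.1) is a polynomial-time algorithm that makes at most $q$ cluster-assignment queries and outputs a clustering of expected value
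$$\Omega\!\left(\frac{q}{n\log^4 n}\right)\cdot OPT .$$
For example, $\sqrt n$ queries give ratio $\tilde O(\sqrt n)$, where the simple strategies give $O(n)$. All queries are made in one batch, and the number of clusters is not an input. If the oracle describes an arbitrary user clustering, the guarantee holds with the value of that clustering in place of $OPT$.

We also show that the exponent is optimal for every budget $q=n^a$ (Theorem 4.1). The lower bound applies to the degree-based null hypothesis with any scaling factor $\eta>1$. This includes the range that gave the best accuracy in the experiments of [21].

The algorithm is the main contribution. It first uses the queries to find a weakly correlated solution of a basic semidefinite relaxation. It then rounds this solution so that, after its large positive correlations are truncated, the pairwise moments are reproduced exactly up to a common factor.

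### 1.2 Related Work

Without supervision, max-sum clustering is the same problem as welfare maximization in additively separable hedonic games. Matchings give ratio $n$ [9], and ratio $n^{1-\epsilon}$ is NP-hard [13, 8]. Bullinger et al. [8], building on Charikar and Wirth [11], obtain ratio $O(\log n)$ when $f-g$ has a non-negative total. That condition holds for the degree-based null hypothesis with $\eta=1$. Our lower bound shows that the problem changes sharply once $\eta>1$.

Ashtiani et al. [5] and Ailon et al. [2] use queries to approximate $k$-means. Ailon et al. [1] and Saha and Subramanian [19] do so for correlation clustering. The correlation clustering objectives differ from ours by an additive shift, so their multiplicative guarantees do not transfer. The algorithm of Voevodski [21] builds on the sampling method of Goldreich et al. [15].

Cohen-Addad et al. [12] and Ghoshal et al. [14] study Max-Cut and related problems with partial or noisy labels. For quadratic forms in $\pm1$ variables, Ghoshal et al. obtain an additive error proportional to $\sqrt n$ times the Frobenius norm of the weights. For our objective this can exceed $OPT$ even when a constant fraction of the labels is known. We know of no earlier multiplicative guarantee for general max-sum instances that improves on the two simple strategies.

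The goal of our first step comes from global correlation rounding, due to Barak et al. [6] and Raghavendra and Tan [18]. They reduce correlations by conditioning on $q$ variables in a semidefinite hierarchy, which takes time exponential in $q$. Anderson et al. [4] instead combine a basic relaxation with a guessed center. We learn a center by multiplicative updates, in the spirit of the boosting argument of Trevisan et al. [20].

Our second step is related to constructing point processes with prescribed pair correlations. Ambartzumian and Sukiasian [3] and Kuna et al. [16] do this at low density under an $\ell_1$ bound on the correlations, while we have only $\ell_2$ bounds. We match moments one variable at a time, an idea used by Qaqish [17] for correlated binary variables.

The lower bound is a reduction from a theorem of Chalermsook et al. [10]. It uses enumeration of oracle answers as in [5, 2], a gadget from [8], and the randomized graph product of Berman and Schnitger [7].

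## 2 PRELIMINARIES

Let $X=\{1,\dots,n\}$, let $f,g\colon\binom X2\to[0,1]$, and write $w_{ij}=f(i,j)-g(i,j)$. The value of a clustering $C=\{C_1,\dots,C_k\}$ is
$$\Phi(C)=\sum_{c=1}^k\ \sum_{\{i,j\}\subseteq C_c}w_{ij},$$
where the inner sum is over pairs of distinct points. The maximum over all clusterings, with any $k$, is $OPT$. Rescaling does not change ratios, so we allow arbitrary rational weights $w_{ij}$.

The *degree-based null hypothesis* with scaling factor $\eta$ is $g(i,j)=\eta\, d(i)d(j)/vol$, where $d(i)=\sum_{j\ne i}f(i,j)$ and $vol=\sum_i d(i)$.

### 2.1 Notation and Definitions

The oracle holds a fixed clustering $C^*$, with cluster indices in $[n]=\{1,\dots,n\}$. We write $\Phi^*=\Phi(C^*)$. In Section 3 the clustering $C^*$ is arbitrary, and in Section 4 it is optimal.

**Definition 2.1 (Queries).** *A cluster-assignment query for $i$ returns the index $c$ with $i\in C^*_c$. A same-cluster query for $i,j$ returns whether they have the same index.*

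Given positive masses $\mu_1,\dots,\mu_n$, let $D=\mathrm{diag}(\mu)$. For a symmetric matrix $A$, let $\|A\|_\mu$ be the spectral norm of $D^{1/2}AD^{1/2}$. We write $A\circ A$ for the entrywise square. We use two standard facts.

- If $|A_{jl}|\le A'_{jl}$ for all $j,l$, then $\|A\|_\mu\le\|A'\|_\mu$.
- (Schur test.) If $A$ has non-negative entries, and positive numbers $h_j$ satisfy $\sum_l\mu_lA_{jl}h_l\le\sigma h_j$ for all $j$, then $\|A\|_\mu\le\sigma$.

For positive semidefinite matrices, it is enough to bound the lower triangular part of each row.

**Proposition 2.2.** *Let $L$ be an integer with $\sum_j\mu_j<2^L\min_j\mu_j$. Let $A$ be positive semidefinite with non-negative entries, and suppose $\sum_{l\le j}\mu_lA_{jl}\le\sigma$ for all $j$. Then $\|A\|_\mu\le4\sigma L$.*

*Proof.* For every index set $S$ we have $\sum_{j\in S}\mu_j\sum_{l\in S}\mu_lA_{jl}\le2\sigma\sum_{j\in S}\mu_j$. So the indices $j\in S$ whose inner sum is at most $4\sigma$ carry at least half of the mass of $S$. Starting from all indices, remove these as a group and repeat. This produces at most $L$ groups. By the Schur test, the diagonal block of each group has norm at most $4\sigma$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. □

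### 2.2 Normalizing the Weights

Call an instance on $n$ points *normalized* if $-n^2\le w_{ij}\le1$ for all pairs. If no weight is positive then singletons are optimal, so assume that some weight is positive.

**Proposition 2.3.** *After rescaling $w$, we can compute in polynomial time a clustering of value $n$, and a normalized instance on $n'\in[n,3n]$ points, with the following properties.*

1. *$C^*$ induces a clustering of the new instance of value at least $\Phi^*$. A query to it can be answered with one query to $C^*$.*
2. *Any clustering of the new instance can be turned, in polynomial time, into a random clustering of the original instance whose expected value is at least as large.*

*Proof.* Build a greedy matching by scanning the positive pairs in order of decreasing weight. Rescale so that its weight is $n$. The matched pairs, together with singletons, form the first clustering.

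Let $\pi_i$ be the weight of the matching edge at $i$, or $0$ if there is none. Then $w_{ij}\le\max(\pi_i,\pi_j)$ and $\sum_i\pi_i=2n$. Replace $i$ by $n_i=\max(1,\lceil\pi_i\rceil)$ copies, which gives $n'\le3n$ points. A copy of $i$ and a copy of $j\neq i$ get weight $w_{ij}/(n_in_j)\le1$. Two copies of the same point get weight $0$. Finally, raise all weights below $-n'^2$ to $-n'^2$. Placing each copy in the cluster of its original proves (1).

For (2), break every cluster of negative value into singletons. This does not lower the value, and afterwards no cluster contains a pair whose weight was raised. Now let each original point follow one of its copies, chosen uniformly and independently. The expected value equals the value of the clustering of the copies. □

## 3 ALGORITHM

We outline the approach, state the algorithm and its guarantee, and then analyze its two subroutines.

### 3.1 General Idea

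A semidefinite relaxation gives, for each label, a fractional membership $x_i$ for every point and a joint membership $M_{ij}$ for every pair. Assigning the points independently would produce $x_ix_j$ in place of $M_{ij}$. Even a small difference between the two may cost more than $OPT$.

We therefore aim for joint memberships $\rho^2M_{ij}$, where $\rho$ is roughly $q/n$. A cluster with these moments uses only a $\rho$ fraction of the points of its label. So there is room for about $1/\rho$ such clusters per label, and together they earn a $\rho$ fraction of the value of the relaxation. We show that such clusters can be sampled when the correlations in $M$ are weak. Informally, each point should be strongly correlated with at most about $n/q$ others.

The queries let us find a solution with this property. We keep an estimate $\nu$ of the indicator vector of $C^*$ and search for a weakly correlated solution near $\nu$. If there is none, duality gives a linear inequality that holds for every solution, including $C^*$. This inequality tells us how to improve $\nu$ by reading a little more of the labeled sample.

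Successive inequalities might keep asking about the same few points and exhaust their share of the sample. To prevent this, we give each point-label pair a weight that grows exponentially as its share is used.

### 3.2 Description and Performance Analysis

**Theorem 3.1.** *Given an instance on $n\ge2$ points, a budget $1\le q\le n$, and a cluster-assignment oracle for any clustering $C^*$, Algorithm 1 makes at most $q$ non-adaptive queries and runs in polynomial time. Its output has non-negative value, and its expected value is*
$$\Omega\!\left(\frac{q}{n\log^4n}\right)\cdot\Phi(C^*).$$

From here to the end of Section 3.4, the symbols $X$, $n$, $w$, $C^*$ and $\Phi^*$ refer to the normalized instance of Proposition 2.3. The matching then has value at least $n/3$. We assume that $n$ exceeds a sufficiently large constant, since smaller instances can be solved exactly. As usual, we ignore the exponentially small errors from solving convex programs and from real arithmetic. The parameters are
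$$L=\lceil40\ln n\rceil,\quad p=\frac q{4n},\quad t=\left\lceil\frac{L^2}{p}\right\rceil,\quad \gamma=\frac{10^{-4}}{L},\quad \rho=\frac{\gamma}{320t},\quad \theta=n^{-5}.$$
Note that $\rho=\Theta(q/(nL^3))$ and that $1/\rho$ is an integer.

An *item* is a pair $u=(i,c)\in X\times[n]$ of a point and a label. We write $u\sim v$ if $u$ and $v$ have the same label, which includes the case $u=v$. We encode $C^*$ by the vector
$$z_{(i,c)}=\theta+\mathbf 1[i\in C^*_c].$$

**The relaxation.** There is a variable $x_u$ for each item and a variable $M_{uv}=M_{vu}$ for each $u\sim v$. Let $x^c$ and $M^c$ denote the parts with label $c$. For a target value $\Phi_0$, let $\mathcal K(\Phi_0)$ be the convex set defined by
$$\theta\le x_u\le2,\qquad \sum_c x^c_i\le2,\qquad 0\le M_{uv}\le4,$$
$$M^c\succeq x^c(x^c)^{T},\qquad \sum_c\sum_{i<j}w_{ij}M^c_{ij}\ge\Phi_0 .$$
Write $zz^T$ for the choice $M_{uv}=z_uz_v$. Its value is $\Phi^*+(2\theta+n\theta^2)\sum_{i<j}w_{ij}\ge\Phi^*-1$. Hence
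$$(z,zz^T)\in\mathcal K(\Phi_0)\quad\text{whenever }\Phi_0\le\Phi^*-1. \tag{1}$$

**Definition 3.2 (Decorrelated Solution).** *For $(x,M)\in\mathcal K(\Phi_0)$ let $J_{uv}=M_{uv}/(x_ux_v)-1$, and let $\psi(y)=\min(y^2,|y|)$. Given positive weights $h_u$, we call $(x,M,h)$ a* decorrelated solution *if for every item $u$,*
$$\sum_{v\sim u}h_v\,x_v\,\psi(J_{uv})\le40t\,h_u. \tag{2}$$

**The sample.** Each point $i$ receives an independent Poisson process of rate $1$ on the time interval $[0,p]$. We query $i$ if its process has an arrival. Each item $(i,c)$ then receives a *stream*. It consists of the arrivals of $i$ if $i\in C^*_c$, together with an independent artificial Poisson process of rate $\theta$. The answers to the queries suffice to build all streams. The streams are independent Poisson processes, and stream $u$ has rate $z_u$.

**Algorithm 1** Query-Max-Sum$(X,f,g,q)$

```
Compute the matching and the normalized instance (Proposition 2.3)
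Draw the Poisson processes of the points
if more than q points have an arrival then output the matching and stop
Query the points that have an arrival, and build the streams
for each power of two Φ0 in [1, n²] such that K(Φ0) is non-empty do
    Run Decorrelate(Φ0), reading the streams from the beginning
    if it returns (x, M, h) then run Round(x, M, h)
end for
Map the best clustering found, if any, back to the original instance
Output the better of this clustering and the matching
```

The next two lemmas describe the subroutines. They are proved in Sections 3.3 and 3.4.

**Lemma 3.3.** *Decorrelate runs in polynomial time and reads no stream beyond time $p$. If $\Phi_0\le\Phi^*-1$, it returns a decorrelated solution with probability at least $1-2/n$.*

**Lemma 3.4.** *Given a decorrelated solution for the target $\Phi_0$, Round runs in polynomial time and returns a clustering of expected value at least $(\rho\Phi_0-n)/(6400L)$.*

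*Proof of Theorem 3.1.* The bounds on queries and running time are immediate. The output is at least as good as the matching. If $\Phi^*<8n/\rho$, the matching has value at least $\rho\Phi^*/24$, which suffices.

Otherwise some target lies in $[\Phi^*/4,\Phi^*/2]$. It satisfies $\Phi_0\le\Phi^*-1$ and $\rho\Phi_0\ge2n$. The expected number of points with an arrival is at most $pn=q/4$, so the budget is exceeded with probability at most $1/4$. By Lemma 3.3 and a union bound, we obtain a decorrelated solution for this target with probability at least $1/2$. By Lemma 3.4, its rounding has expected value at least $\rho\Phi_0/(12800L)$. By Proposition 2.3, the output has expected value $\Omega(\rho\Phi^*/L)=\Omega(q\Phi^*/(nL^4))$. □

### 3.3 Finding a Decorrelated Solution

Let $H=n^8$ and $\kappa=n^{-9}$. The subroutine keeps an estimate $\nu_u\in[\theta,2]$ and a weight $h_u\in[1,H]$ for each item. For an item $u$ and a vector $a=(a_v)_{v\sim u}$ with entries in $[-\frac12,\frac12]$, define the affine function
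$$\ell^{a}_u(x,M)=\sum_{v\sim u}h_v\big(M_{uv}\ln(1+a_v)-x_u\nu_va_v\big)-t\,h_u(x_u+\nu_u).$$
At $(z,zz^T)$, the sum will measure the progress made by reading stream $u$. The last term will measure the cost of increasing $h_u$.

**Lemma 3.5.** *Given $\nu$ and $h$, in polynomial time we can find one of the following.*

1. *A point $(x,M)\in\mathcal K(\Phi_0)$ such that $(x,M,h)$ is decorrelated.*
2. *Numbers $\omega_u\ge0$ and $b_u$ with $\sum_u(\omega_u+|b_u|)\le1$, and vectors $a^u$ with entries in $[-\frac12,\frac12]$, such that every $(x,M)\in\mathcal K(\Phi_0)$ satisfies*
$$\sum_u\omega_u\,\ell_u^{a^u}(x,M)+\sum_ub_u(x_u-\nu_u)\ge\kappa/2. \tag{3}$$

*Proof.* Let $F$ be the maximum of all the affine functions $\ell^a_u$ and $\pm(x_u-\nu_u)$. A maximizing function is easy to find, because each $a_v$ can be optimized separately. The Lipschitz constant of $F$ and the diameter of $\mathcal K(\Phi_0)$ are polynomial in $n$. Run projected subgradient descent on $F$ over $\mathcal K(\Phi_0)$. After polynomially many steps the average regret is at most $\kappa/2$ [22].

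Suppose $F>\kappa$ at every iterate. By the regret bound, the average of the maximizing affine functions is at least $\kappa/2$ on all of $\mathcal K(\Phi_0)$. Merge the terms $\ell_u^a$ that have the same $u$ by averaging their vectors $a$. This cannot decrease the expression, since the logarithm is concave and $M_{uv}\ge0$. We obtain (3).

Otherwise some iterate $(x,M)$ has $F\le\kappa$. Then $|x_v-\nu_v|\le\kappa\le x_u$ for all $u,v$, and $\sum_{v\sim u}h_v\kappa\le1$. So for all $u$ and $a$,
$$x_u\sum_{v\sim u}h_vx_v\big((1+J_{uv})\ln(1+a_v)-a_v\big)\le\kappa+t\,h_u(x_u+\nu_u)+x_u\le5t\,h_ux_u.$$
Choose $a_v=\min(J_{uv},1)/4$, which is allowed because $J_{uv}\ge-1$. We have $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$. So the bracket is at least $J_{uv}a_v-(1+J_{uv})a_v^2\ge\psi(J_{uv})/8$. This gives (2). □

Algorithm 2 uses a step size $s=n^{-c_0}$, where $c_0$ is a sufficiently large absolute constant.

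**Algorithm 2** Decorrelate$(\Phi_0)$

```
Set ν_u = θ and h_u = 1 for every item u
repeat at most 4n³/(sκ) times
    Apply Lemma 3.5; in case (1) return (x, M, h)
    For every u, read the next s·ω_u time units of stream u
    For every v, multiply ν_v by 1 + s·b_v/h_v
    if exactly one arrival was read in total, in stream u, then
        For every v ~ u, multiply ν_v by 1 + a^u_v
    end if
    Clip every ν_v to the interval [θ, 2]
    For every u, multiply h_u by exp(s·ω_u·t/L)
    if some h_u > H then fail
end repeat
fail
```

*Proof of Lemma 3.3.* The running time is polynomial by construction. When stream $u$ has been read up to time $\tau$, we have $h_u=e^{\tau t/L}$. Each iteration starts with $h_u\le H$, so throughout $\tau\le(\ln H+1)L/t\le L^2/t\le p$.

Now assume $\Phi_0\le\Phi^*-1$. Define
$$\varphi_u(y)=z_u\ln(z_u/y)+y,\qquad \Psi=\sum_uh_u\,\varphi_u(\nu_u).$$
The function $\varphi_u$ is convex, and its minimum value $z_u\ge\theta$ is attained at $y=z_u$. Thus $\Psi\ge\theta\max_uh_u$, and clipping never increases $\Psi$. For $y\in[\theta,2]$ we have $\varphi_u(y)\le L(z_u+y)$. Initially $\Psi\le2nL+1\le n^2$.

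Consider an iteration in case (2), and condition on the previous iterations. The segments it reads are fresh. So the probability of exactly one arrival, located in stream $u$, is $s\omega_uz_u+O(s^2)$. To first order in $s$, the three updates have the following effects.

- Multiplying by $1+sb_v/h_v$ changes $\Psi$ by $-s\sum_vb_v(z_v-\nu_v)$.
- The update after an arrival changes $\Psi$ in expectation by
$$-s\sum_u\omega_uz_u\sum_{v\sim u}h_v\big(z_v\ln(1+a^u_v)-\nu_va^u_v\big).$$
- Increasing the weights changes $\Psi$ by
$$\frac{st}{L}\sum_u\omega_uh_u\varphi_u(\nu_u)\le s\sum_u\omega_u\,t\,h_u(z_u+\nu_u).$$

Before clipping, every $\nu_v$ lies in $[\theta/4,4]$. On this interval $\varphi_v$ and its first two derivatives are polynomially bounded. Hence the remaining terms, including interactions between the updates, contribute at most $s^2n^{O(1)}$ in expectation. The exponent does not depend on $c_0$. Adding up,
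$$\mathbf E[\Delta\Psi]\le-s\Big(\sum_u\omega_u\ell_u^{a^u}(z,zz^T)+\sum_ub_u(z_u-\nu_u)\Big)+s^2n^{O(1)}\le-\frac{s\kappa}4 .$$
The last step uses (1), (3) and the choice of $c_0$.

So $\Psi$, stopped when the subroutine ends, is a non-negative supermartingale. A weight above $H$ forces $\Psi>\theta H=n^3$. By the maximal inequality, this has probability at most $1/n$. Also, the expected number of iterations in case (2) is at most $4n^2/(s\kappa)$. By Markov's inequality, the iteration limit is reached with probability at most $1/n$. □

### 3.4 Rounding a Decorrelated Solution

The rounding is based on a nonlinear version of the Cholesky factorization.

**Lemma 3.6.** *Let $\mu_1,\dots,\mu_n\in(0,1]$ satisfy $\sum_j\mu_j<2^L\min_j\mu_j$. Let $K$ be symmetric, with zero diagonal and entries in $[-1,\gamma]$. Suppose that*
$$\sum_{l<j}\mu_lK_{jl}^2\le\gamma\ \text{ for all }j,\qquad \|K\circ K\|_\mu\le\gamma,\qquad D^{1/2}KD^{1/2}\succeq-\tfrac14I. \tag{4}$$
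*Then we can compute in polynomial time a strictly lower triangular matrix $B$ such that*
$$(1+B_{jl})\exp\Big(\sum_r\mu_rB_{jr}B_{lr}\Big)=1+K_{jl}\qquad\text{for all }l<j. \tag{5}$$
*Its entries lie in $[-1,6\gamma]$, and $\sum_l\mu_lB_{jl}^2\le4\gamma$ for all $j$.*

*Proof.* Let $G=BDB^T$. For $l<j$, the entry $G_{jl}$ involves only row $l$ of $B$ and the first $l-1$ entries of row $j$. So we can define the entries of $B$ in lexicographic order by
$$B_{jl}=(1+K_{jl})e^{-G_{jl}}-1 .$$
This gives (5). It remains to prove the bounds.

Let $E$ be the symmetric matrix with zero diagonal and $E_{jl}=B_{jl}+G_{jl}-K_{jl}$ for $l<j$. Consider a position $l<j$ where $|G_{jl}|\le4\gamma$, and omit the subscripts. Then $E=K(e^{-G}-1)+(e^{-G}-1+G)$, so $|E|\le2|K||G|+G^2$. We also have
$$|G|\le4(|K|+|B|). \tag{6}$$
This is trivial if $|K|\ge\frac12$. Otherwise $|G|\le2|e^{-G}-1|=2|B-K|/(1+K)\le4|B-K|$. It follows that
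$$|E|\le K^2+2G^2\qquad\text{and}\qquad|E|\le24\gamma(|K|+|B|). \tag{7}$$

We prove $\sum_{r\le l}\mu_rB_{jr}^2\le4\gamma$ by induction over the pairs $(j,l)$ with $l<j$, in lexicographic order. Fix $(j,l)$. By the induction hypothesis and Cauchy–Schwarz, $|G_{rr'}|\le4\gamma$ and $|G_{jr}|\le4\gamma$ for all $r,r'\le l$. So (6) and (7) apply at the corresponding off-diagonal positions.

First restrict all matrices to the indices $1,\dots,l$. By (6), every $r\le l$ satisfies
$$\sum_{r'\le r}\mu_{r'}G_{rr'}^2\le32(\gamma+4\gamma)+16\gamma^2\le161\gamma .$$
The matrix $G\circ G$ is positive semidefinite by the Schur product theorem. Proposition 2.2 gives $\|G\circ G\|_\mu\le644\gamma L<0.07$. By (4) and the first bound in (7), $\|E\|_\mu\le\gamma+0.14\le\frac14$. Let $P=I+D^{1/2}BD^{1/2}$. Then
$$PP^T=I+D^{1/2}\big(K+E+\mathrm{diag}(G)\big)D^{1/2}\succeq\tfrac12I,$$
so $\|P^{-1}\|\le\sqrt2$.

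Now let $y=(\sqrt{\mu_r}B_{jr})_{r\le l}$. We have
$$(Py)_r=\sqrt{\mu_r}\,(B_{jr}+G_{jr})=\sqrt{\mu_r}\,(K_{jr}+E_{jr}).$$
By (4) and the second bound in (7),
$$\|y\|\le\sqrt2\,\big(\sqrt\gamma+24\gamma(\sqrt\gamma+\|y\|)\big).$$
Since $\gamma\le10^{-4}$, this gives $\|y\|\le2\sqrt\gamma$ and completes the induction. Finally, $-1\le B_{jl}\le(1+\gamma)e^{4\gamma}-1\le6\gamma$. □

**Lemma 3.7.** *In the setting of Lemma 3.6, let $\zeta_j$ be independent Poisson variables with means $\mu_j$. With the convention $0^0=1$, define*
$$Z_j=\prod_{r<j}(1+B_{jr})^{\zeta_r}e^{-\mu_rB_{jr}},\qquad Y_j=\zeta_jZ_j\ge0 .$$
*Then $\mathbf E[Y_jY_l]=\mu_j\mu_l(1+K_{jl})$ for $j\ne l$. Moreover, $\Pr[Z_j>8]\le e^{-L}$ and $\mathbf E[Y_j^4]=O(1)$.*

*Proof.* A Poisson variable $\zeta$ with mean $\mu$ satisfies $\mathbf E[y^\zeta]=e^{\mu(y-1)}$ and $\mathbf E[\zeta y^\zeta]=\mu ye^{\mu(y-1)}$. Let $l<j$, and factor $\mathbf E[Y_jY_l]$ over the independent variables. Index $j$ contributes $\mu_j$, and index $l$ contributes $\mu_l(1+B_{jl})$. Each $r<l$ contributes $e^{\mu_rB_{jr}B_{lr}}$, and every other index contributes $1$. The first claim now follows from (5).

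For $0<m\le1/(6\gamma)$ we have $mB_{jr}\le1$. Using $e^y\le1+y+y^2$ for $y\le1$,
$$\ln\mathbf E[Z_j^m]=\sum_r\mu_r\big((1+B_{jr})^m-1-mB_{jr}\big)\le4\gamma m^2 .$$
Taking $m=1/(6\gamma)$ gives $\Pr[Z_j>8]\le e^{2m/3}8^{-m}\le e^{-L}$. Taking $m=4$ gives the moment bound, because $\zeta_j$ and $Z_j$ are independent. □

**Algorithm 3** Round$(x,M,h)$

```
Let R = L/ρ and Λ = 80L
for each label c do
    Order the points by non-increasing weight h_(i,c)
    Let μ = ρ·x^c
    Let K_ij = min(J^c_ij, γ) for i ≠ j, and K_ii = 0
    Draw R independent vectors Y^(c,1), ..., Y^(c,R) as in Lemma 3.7
end for
if Σ_(c,r) Y^(c,r)_i > Λ for some point i then return singletons
Independently put each point i in cluster (c,r) with probability Y^(c,r)_i / Λ,
    and in a singleton with the remaining probability
```

*Proof of Lemma 3.4.* Fix a label $c$, write $J=J^c$, and number the points in the chosen order. We first check the hypotheses of Lemma 3.6. The masses lie in $[\rho\theta,2\rho]$, so the conditions on $\mu$ hold. The entries of $K$ lie in $[-1,\gamma]$ because $M$ is non-negative.

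Since $40t\rho=\gamma/8$, inequality (2) reads $\sum_l\mu_l\psi(J_{jl})h_l\le(\gamma/8)h_j$. Apply the Schur test, and separately use $h_l\ge h_j$ for $l<j$. With $\psi$ applied entrywise, we get
$$\|\psi(J)\|_\mu\le\gamma/8\qquad\text{and}\qquad\sum_{l<j}\mu_l\psi(J_{jl})\le\gamma/8. \tag{8}$$
As $K_{jl}^2\le\psi(J_{jl})$, the first two conditions in (4) follow.

For the third, note that $M^c\succeq x^c(x^c)^T$ implies $J\succeq0$. Entrywise we have
$$0\le J-K\le\psi(J)/\gamma+\gamma I. \tag{9}$$
Hence $\|J-K\|_\mu\le\frac18+\gamma\le\frac14$, and so $D^{1/2}KD^{1/2}\succeq-\frac14I$.

Next we compute the value of one vector $Y$ with label $c$. Use Lemma 3.7, the bound $w_{jl}\le1$, and then (9) and (8):
$$\sum_{l<j}w_{jl}\mathbf E[Y_jY_l]=\rho^2\sum_{l<j}w_{jl}M^c_{jl}-\sum_{l<j}w_{jl}\,\mu_j\mu_l(J_{jl}-K_{jl})\ \ge\ \rho^2\sum_{l<j}w_{jl}M^c_{jl}-\frac18\sum_j\mu_j .$$
The masses of all labels add up to at most $2\rho n$. Summing over the labels and the $R$ repetitions gives
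$$\sum_{c,r}\sum_{i<j}w_{ij}\,\mathbf E\big[Y_i^{(c,r)}Y_j^{(c,r)}\big]\ge L(\rho\Phi_0-n/4). \tag{10}$$

Let $\mathcal B$ be the event that the test in Algorithm 3 returns singletons. For a fixed point, the sum of all its variables $\zeta$ is Poisson with mean at most $2R\rho=2L$. This sum exceeds $10L$ with probability at most $e^{-L}$. If this happens for no point, and every variable $Z$ is at most $8$, then $\mathcal B$ does not occur. We have $R=O(nL^4)\le n^2$, so
$$\Pr[\mathcal B]\le(n+n^2R)e^{-L}\le2n^{-36}.$$

By Cauchy–Schwarz and the fourth moment bound, $\mathbf E[Y_i^{(c,r)}Y_j^{(c,r)}\mathbf 1_{\mathcal B}]=O(n^{-18})$. There are at most $n^5$ terms in (10), and $w_{ij}\le1$. So restricting the expectations to the complement of $\mathcal B$ lowers the left side of (10) by at most $1$.

Given vectors outside $\mathcal B$, the points $i$ and $j$ share a cluster with probability exactly $\Lambda^{-2}\sum_{c,r}Y_i^{(c,r)}Y_j^{(c,r)}$. The expected value of the clustering is therefore at least
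$$\frac{L(\rho\Phi_0-n/4)-1}{\Lambda^2}\ge\frac{\rho\Phi_0-n}{6400L}. \qquad\square$$

### 3.5 Same-Cluster and Noisy Oracles

**Corollary 3.8.** *Let $k$ be the number of clusters in $C^*$, which need not be known. The guarantee of Theorem 3.1 can be achieved with at most $\min(kq,q^2)$ same-cluster queries. Suppose further that every response, including a response to a repeated query, is independently wrong with probability at most a constant $\alpha<\frac12$. Then for either query type the guarantee holds with $O(\log n/(1-2\alpha)^2)$ times as many queries.*

*Proof.* Compare each sampled point with one representative of every class found so far. This recovers the partition of the sample within the stated number of queries. Give the classes distinct, uniformly random labels. The result is distributed as the answers of a cluster-assignment oracle whose labels were randomly permuted in advance, so Theorem 3.1 applies.

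With noise, repeat each query and take the majority. By Hoeffding's inequality, all majorities are correct with probability at least $\frac12$, whatever the sample. The output is never negative, so we lose at most a factor of $2$. □

## 4 LOWER BOUND

The randomized Exponential Time Hypothesis (ETH) states that for some $c>0$, no bounded-error randomized algorithm decides 3SAT on $N$ variables in time $O(2^{cN})$. Chalermsook et al. [10, Theorem 1.2] show under this hypothesis that an $r$-approximation of maximum independent set in $m$-vertex graphs requires time $2^{m^{1-\epsilon}/r^{1+\epsilon}}$, for every $\epsilon>0$. We use only the following case.

> $(\ast)$ For all constants $0<b<\frac14$ and $\delta>0$, no randomized algorithm finds an $m^b$-approximate maximum independent set in time $2^{O(m^{1-b-\delta})}$.

**Theorem 4.1.** *Fix $a\ge0$ and $\epsilon>0$ with $a+\epsilon<1$, and fix a rational $\eta>1$. Assume randomized ETH. No polynomial-time algorithm that makes at most $n^a$ adaptive queries to an optimal clustering can guarantee expected value $OPT/n^{1-a-\epsilon}$. This holds for both query types, even when $g$ is the degree-based null hypothesis with scaling factor $\eta$.*

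*Proof.* Suppose such an algorithm exists. We use it to approximate maximum independent set, and then contradict $(\ast)$.

**The instance.** Let $\Gamma$ be a graph on $N$ vertices with independence number $\alpha(\Gamma)$. The *core* consists of these vertices and a hub, so it has $n_0=N+1$ points. Set $f=1$ between the hub and each vertex, $f=0$ on the edges of $\Gamma$, and $f=\frac12$ on its non-edges.

Add dummy points to reach $n=c_1n_0$ points, and let $d=n/(2\eta)$. Choose the integer constant $c_1$ so large that $n_0\le d\le(n-n_0-1)/2$. Join each core point to all dummies with equal similarities, chosen so that its degree becomes $d$. These similarities lie in $[0,\frac12]$. All dummies now have the same degree, which is at most $n_0/2$. Give all pairs of dummies a common similarity that raises this degree to $d$. It also lies in $[0,\frac12]$.

Every degree is $d$, so $g=\eta d/n=\frac12$ on all pairs. In particular, pairs containing a dummy have non-positive weight. Suppose the cluster of the hub contains a set $S$ of vertices of $\Gamma$ that spans $e(S)$ edges. Then the clustering has value at most $(|S|-e(S))/2$. Deleting one endpoint of each of these edges leaves an independent set of size at least $|S|-e(S)$. Hence $OPT=\alpha(\Gamma)/2$. One optimal clustering consists of the hub with a maximum independent set, and singletons elsewhere.

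**Removing the oracle.** In this clustering, label the cluster of the hub by the hub and each singleton by its point. Every query then has at most two possible answers. Try all answer sequences and keep the best output. Since no clustering exceeds $OPT$, polynomially many repetitions reach half of the guaranteed expectation with high probability. We obtain an algorithm $\mathcal A$ that approximates maximum independent set within $O(N^{1-a-\epsilon})$ in time $2^{O(N^a)}N^{O(1)}$.

**Contradicting $(\ast)$.** Define
$$\lambda=\frac1{a+\epsilon/2},\quad\sigma=\frac{\lambda\epsilon}2,\quad b=\frac\sigma5,\quad\ell=\left\lceil\frac\lambda b\right\rceil,\quad\delta=\frac\sigma{2\ell}.$$
Then $\lambda>1$, $0<\sigma\le1$, $\lambda a=1-\sigma$ and $\lambda(a+\epsilon)=1+\sigma$.

Let $\Gamma_0$ be a graph on $m$ vertices. First search all vertex sets of size at most $\lceil m^{1-b-\delta}\rceil$. This gives an $m^b$-approximation if $\alpha(\Gamma_0)\le m^{1-\delta}$.

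Next sample $N=\lceil m^\lambda\rceil$ independent uniform $\ell$-tuples of vertices. Form a graph $\Gamma$ on the samples, joining two of them if their union contains an edge of $\Gamma_0$, and run $\mathcal A$ on $\Gamma$. Suppose $\alpha(\Gamma_0)>m^{1-\delta}$. By a Chernoff bound, $\alpha(\Gamma)\ge Nm^{-\sigma/2}/2$ with high probability. So $\mathcal A$ finds an independent set of
$$\Omega(N^{a+\epsilon}m^{-\sigma/2})=\Omega(m^{1+\sigma/2})$$
tuples. Their union is independent in $\Gamma_0$.

A fixed set of at most $m^{1-b}$ vertices contains at most $Nm^{-b\ell}\le2$ sampled tuples in expectation. So it contains $m$ or more of them with probability at most $(2e/m)^m$. By a union bound over at most $2^m$ sets, with high probability no such set contains $m$ tuples. The union found by $\mathcal A$ therefore has more than $m^{1-b}$ vertices, and is an $m^b$-approximation.

Since $\sigma\ge b+\delta$, the two steps together take time $2^{O(m^{1-b-\delta/2})}$. This contradicts $(\ast)$. □

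## 5 DISCUSSION

Under randomized ETH, the best polynomial-time approximation ratio for max-sum clustering with $n^a$ cluster-assignment queries has exponent exactly $1-a$. A single batch of queries attains this exponent, so adaptivity cannot improve it. The upper bound covers instances with small $OPT$, small clusters and an unknown number of clusters.

Several questions remain. Our bounds do not determine the lower-order factors. For same-cluster queries, the bounds match in the exponent when $k=n^{o(1)}$, but the tradeoff for larger $k$ is open. Corollary 3.8 relies on repeating queries, so it does not cover an oracle whose errors persist. Finally, the running time is a large polynomial, and a practical algorithm with the same guarantee would be valuable.
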